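# Minimum generalized Fisher information in a convex potential: concavity and Legendre structure for all $q>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Fisher information $\phi_{\beta,q}$ is minimized by a $q$-Gaussian when one particular moment is fixed. We describe its minimizers for an arbitrary convex confining observable on $\mathbb R^n$, for all $\beta>1$ and $q>1$. The minimizer $f$ is unique, its support is a convex body, and $f^\sigma$ is concave there, with $\sigma=\beta(q-1)/(\beta+1)$. For $n\ge2$ no larger exponent works for all such observables, while on the line the best exponent is $q-1$. Although $\phi_{\beta,q}$ is not convex for $q>2-1/\beta$, its minimum under upper bounds on the means of convex confining observables has a full Legendre structure for every $q>1$. We also obtain a mixing inequality in the convex order and, for convex potentials, a Prékopa inequality for the free energy. The Legendre structure extends to single wells with a common centre. In dimension $n>\beta$, this extension fails for $1-1/n<q<1$, and it fails for the normalized information $I_{\beta,q}$ with $q>1$.

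**Keywords:** generalized Fisher information, power concavity, Legendre structure, free boundary problems

## 1. Introduction and basic definitions

An information measure selects a distribution once the mean of an observable $V$ is prescribed. For the Boltzmann entropy this is the Gibbs distribution. For the Fisher information it is the square of a Schrödinger ground state, and the resulting thermodynamics again has a Legendre structure [5]. When $V$ is convex, both distributions are log-concave, the second by a theorem of Brascamp and Lieb [6].

For $q>1$, the maximum Tsallis entropy distribution is $f=(c_1-c_2V)_+^{1/(q-1)}$, so that $f^{q-1}$ is concave on its support. We ask whether the distribution of minimum generalized Fisher information has the same shape, and whether its thermodynamics survives where the information ceases to be convex.

### Generalized Fisher information

Throughout, $n\ge1$, $\beta>1$ and $\alpha=\beta/(\beta-1)$. We assume $q>1$ unless otherwise stated, and set
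$$b=\beta(q-1)+1,\qquad k=\frac\beta b,\qquad \lambda=n(q-1)+1,\qquad \sigma=\frac{\beta(q-1)}{\beta+1}.$$

**Definition 1.** For a nonnegative $f\in L^1(\mathbb R^n)$ and $u=f^{1/k}$, let
$$\phi_{\beta,q}[f]=k^\beta\int|\nabla u|^\beta\,dx$$
if $u\in W^{1,\beta}_{\rm loc}$, and $\phi_{\beta,q}[f]=+\infty$ otherwise. For smooth positive $f$ this equals $\int f^{b-\beta}|\nabla f|^\beta$. The normalized information is $I_{\beta,q}[f]=(q/M_q[f])^\beta\phi_{\beta,q}[f]$, where $M_q[f]=\int f^q$. It is taken to be infinite whenever $\phi_{\beta,q}[f]$ is.

We abbreviate $\phi_{\beta,q}$ to $\phi$. The first form is due to Lutwak, Yang and Zhang [3,4] and the second to Bercher [2]. Both are minimized by generalized $q$-Gaussians when $E|X|^\alpha$ is fixed.

In [2] it was asked whether the generalized information is convex for every $q$, since this would provide a Legendre structure. In [1], convexity of $\phi$ is announced for $q\ge1$ and proved for $1\le q\le2-1/\beta$. The Legendre relations are derived there for $I_{\beta,q}$, with the warning that they can be inverted only if the minimum information is convex in the moments.

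### Potentials and equilibrium distributions

**Definition 2.** A *potential*, or confining observable, is a locally Lipschitz function $V:\mathbb R^n\to\mathbb R$ tending to $+\infty$ at infinity. It is a *single well* if it increases strictly along every ray from some point, its centre. The *free energy* is
$$F[V]=\inf_{f\in\mathcal P}\Big\{\phi[f]+\int Vf\Big\},$$
where $\mathcal P$ is the set of probability densities. A minimizer is called an *equilibrium*.

On its positivity set, the function $u=f^{1/k}$ of an equilibrium solves
$$-\beta k^{\beta-1}\Delta_\beta u=(\mu-V)\,u^{k-1},\qquad \Delta_\beta u=\operatorname{div}(|\nabla u|^{\beta-2}\nabla u),\tag{1}$$
where $\mu$ is a chemical potential. The weight $\mu-V$ changes sign and the support is unknown. The range $q>2-1/\beta$ corresponds to $k<1$, where (1) is a singular free boundary problem of Alt–Phillips type [11].

### Earlier results on uniqueness and concavity

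For a *positive* concave weight in a *fixed* convex domain, with $1\le k<\beta$, the function $u^{(\beta-k)/(\beta+1)}=f^\sigma$ is concave. This goes back to Kennington [7] for the Laplacian, and Gallo and Squassina [8] proved it for all $\beta$ and sufficiently smooth data. They also treat some singular equations.

For sign-changing weights, Kaufmann, Ramos Quoirin and Umezu [9] proved uniqueness of the nonnegative minimizer in bounded domains when $1<k<\beta$. Clapp, Saldaña and Schiera [10] obtained star-shaped supports for $\beta=2$ and $1<k<2$, when the weight equals $1$ on a star-shaped set and $-1$ outside it. Convexity of free boundaries is known in exterior problems around a given convex body; see [12].

For $\beta=2$ and $q=3/2$, the energy is $\int|\nabla f|^2+Vf$, that of a thin, completely wetting drop. Our question is then a small-slope analogue of Almgren's question on the convexity of drops in convex potentials. The latter remains open for general volumes in dimensions three and higher [13].

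### Outline and contributions

Section 2 proves uniqueness, concavity of $f^\sigma$ and optimality of the exponent. To our knowledge, the concavity theorem is new for sign-changing weights, and the uniqueness theorem is new for $k<1$.

We use the concave envelope method of Alvarez, Lasry and Lions [14], together with Minkowski combinations of solutions as in [15,16]. That method usually ends with a comparison principle between a subsolution and a solution, which is delicate at a singular free boundary. We replace this step by a virial inequality, of Pohozaev type, for the envelope.

Section 3 derives the Legendre structure, the mixing inequality and the Prékopa inequality, and gives counterexamples when hypotheses are dropped. Existence and regularity are treated in the Appendix.

## 2. Uniqueness and shape of the equilibrium distributions

It is convenient to release the normalization. We call $g$ a *weight* if $-g$ is a potential. A *ground state* of $g$ is a maximizer in
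$$\Xi[g]=\sup_{f\ge0,\ f\in L^1}\Big\{\int gf-\phi[f]\Big\}.$$
Put $\nu=1/\sigma$ and $v=f^\sigma$. Since $\nu b=\nu+\beta+1$, the integrand of $\phi$ is $\nu^\beta v^{\nu+1}|\nabla v|^\beta$. The Euler–Lagrange equation becomes
$$\mathcal Lv:=-\nu^{\beta-1}\Big[\beta v^2\Delta_\beta v+(\beta-1)(\nu+1)\,v|\nabla v|^\beta\Big]=g.\tag{2}$$
Where $p=\nabla v\ne0$, we have $\Delta_\beta v=\operatorname{tr}(Q(p)D^2v)$, with the positive definite matrix
$$Q(p)=|p|^{\beta-2}\big(\mathrm{Id}+(\beta-2)pp^T/|p|^2\big).$$

The following facts are proved in the Appendix. Balls $B_r(x)$ are closed.

**Proposition 1.** [Basic properties] *Let $V$ be a potential and $g$ a weight.*

*(a) The functionals $\phi[f]$ and $\int Vf$ are lower semicontinuous on nonnegative functions in $L^1$. The set where $\phi[f]$, $\int f$ and $\int Vf$ are at most a given constant is compact.*

*(b) The quantities $\phi[f]$ and $\int f$ are bounded on $\{f:\int gf\ge\phi[f]\}$, and $g$ has a ground state.*

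*(c) Every ground state $f$ is continuous and has compact support $S\supset\{g>0\}$. In $\{f>0\}$, the function $v=f^\sigma$ is $C^1$ and solves (2) weakly. It is $C^2$ where also $\nabla v\ne0$.*

*(d) If $f\not\equiv0$, then $g\ge0$ at every maximum point of $v$.*

*(e) There is $c_0=c_0(n,\beta,q)>0$ such that, if $x\in S$ and $g\le-\eta<0$ on $B_r(x)$, then*
$$\max_{B_r(x)}v\ge c_0\,(\eta r^\beta)^{1/(\beta+1)}.\tag{3}$$

### 2.1. The equilibrium is unique in a convex potential or a single well

**Proposition 2.** [Uniqueness] *Let the potential $V$ be convex or a single well. For each $\mu\in\mathbb R$, the weight $\mu-V$ has exactly one ground state $f_\mu$. Its mass $\rho(\mu)$ is continuous and nondecreasing, and runs from $0$ to $+\infty$.*

*The potential $V$ has exactly one equilibrium, namely $f_\mu$ with $\rho(\mu)=1$. Moreover,*
$$F[V]=\int_0^1\mu_V(a)\,da,\qquad \mu_V(a)=\min\{\mu:\rho(\mu)\ge a\}.\tag{4}$$

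The proof combines the classical dilation argument of Lavrentiev with the lattice property of the energy. The passage from $\mu$ to the mass follows the same scheme as for liquid drops [13].

*Proof.* Let $f_1,f_2$ be ground states of $g_1,g_2$. Compare $f_1$ with $\min(f_1,f_2)$ and $f_2$ with $\max(f_1,f_2)$. Since
$$\phi[\min(f_1,f_2)]+\phi[\max(f_1,f_2)]=\phi[f_1]+\phi[f_2],$$
adding the two inequalities gives $\int(g_2-g_1)(f_1-f_2)_+\le0$. Hence
$$g_1<g_2\ \text{a.e.}\quad\Longrightarrow\quad f_1\le f_2.\tag{5}$$
A change of variables also shows that, for $c,s>0$ and any ground state $f$ of $g$,
$$c\,f(x/s)\ \text{ is a ground state of }\ c^{b-1}s^{-\beta}g(x/s).\tag{6}$$

Let $g=\mu-V$. If $g\le0$, the only ground state is $0$. Otherwise take $s>1$.

- If $V$ is a single well, put the origin at its centre and choose $c^{b-1}=s^\beta$. The weight in (6) is $g(x/s)$, which exceeds $g(x)$ for $x\neq0$.
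- If $V$ is convex, put the origin at a point where $g>0$ and choose $c=s^\nu$. The weight in (6) is $s\,g(x/s)\ge g(x)+(s-1)g(0)>g(x)$.

In both cases, (5) gives $\tilde f\le c\,f(\cdot/s)$ for any two ground states $f,\tilde f$ of $g$. Letting $s\downarrow1$ gives $\tilde f\le f$, and equality follows by symmetry.

By Proposition 1(a,b) and uniqueness, $\mu\mapsto f_\mu$ is continuous in $L^1$. The convex function $\mu\mapsto\Xi[\mu-V]$ has the continuous subgradient $\rho$, which is therefore its derivative. This function vanishes for $\mu\le\min V$ and dominates affine functions of arbitrarily large slope. So $\rho$ runs from $0$ to $+\infty$.

Choose $\mu$ with $\rho(\mu)=1$. Every $f\in\mathcal P$ satisfies $\phi[f]+\int Vf\ge\mu-\Xi[\mu-V]$, with equality only for $f=f_\mu$. Thus $F[V]=\min V+\int_{\min V}^\mu(1-\rho)$, which is (4) by Fubini's theorem. ∎

### 2.2. A power of the equilibrium is concave in a convex potential

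The main result is stated for three weights, since this form will also give the Prékopa inequality.

**Proposition 3.** [Concavity] *Let $0<t<1$. Let $g_0,g_1,g$ be weights, with $g$ concave and*
$$g((1-t)x+ty)\ge(1-t)g_0(x)+tg_1(y)\qquad\text{for all }x,y.\tag{7}$$
*Let $f_0,f_1,f$ be corresponding ground states, with supports $S_0,S_1,S$. Then, for $x\in S_0$ and $y\in S_1$,*
$$f((1-t)x+ty)^\sigma\ge(1-t)f_0(x)^\sigma+tf_1(y)^\sigma.\tag{8}$$
*In particular, the equilibrium $f$ of a convex potential is supported on a convex body, on which $f^\sigma$ is concave.*

As $q\downarrow1$, the exponent $\sigma$ tends to zero, the value that corresponds to log-concavity in [6].

*Proof.* We may assume that $f_0$ and $f_1$ are nonzero. Then $g_0$ and $g_1$ are positive somewhere, and by (7) so is $g$. Translating all three weights, we arrange that $g(0)>0$. Hence $0\in S$. Write $v=f^\sigma$ and $v_j=f_j^\sigma$.

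*Step 1: the envelope.* Let $\Gamma=\{(x,y):x\in S,\ 0\le y\le v(x)\}$, and define $\Gamma_0,\Gamma_1$ likewise. The convex hull of $\Gamma\cup((1-t)\Gamma_0+t\Gamma_1)$ is compact, and has the form
$$\{(z,y):z\in K,\ 0\le y\le h(z)\}.$$
Here $K$ is a convex body, and $h$ is concave, upper semicontinuous and positive in the interior of $K$. Extend $h$ by zero. Then $h\ge v$, and it suffices to prove $h=v$.

Each $z\in K$ has a finite representation
$$z=\sum_it_ix_i,\qquad h(z)=\sum_it_iw_i(x_i),\qquad t_i>0,\quad\sum_it_i=1.$$
Here $x_i\in\Sigma_i$, and each triple $(w_i,\gamma_i,\Sigma_i)$ is one of $(v,g,S)$, $(v_0,g_0,S_0)$, $(v_1,g_1,S_1)$. Terms of the last two kinds come in pairs, with coefficients in the ratio $(1-t):t$. By (7), the concavity of $g$ and the definition of $h$,
$$\sum_it_i\gamma_i(x_i)\le g(z),\tag{9}$$
$$\sum_it_iw_i(x_i')\le h\Big(\sum_it_ix_i'\Big)\qquad\text{for all }x_i'\in\Sigma_i.\tag{10}$$
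If $h(z)>0$, some $x_i$ lies in the open set $\{w_i>0\}$. Moving this point shows that $z$ is interior to $K$. So $h$ vanishes on $\partial K$ and is continuous on $\mathbb R^n$.

*Step 2: a test function.* Let $z$ be interior to $K$. Put $s_i=w_i(x_i)/h(z)$, so that $\sum t_is_i=1$. For small $\xi$ define
$$\psi(z+\xi)=\sum_it_iw_i(x_i+s_i\xi).$$
Points with $w_i(x_i)=0$ do not move, so $\psi$ is $C^1$. By (10), it touches $h$ from below at $z$. The concave function $h$ is therefore differentiable at every interior point, and hence $C^1$ in the interior.

Let $p=\nabla h(z)$. Moving a single point in (10) and using the concavity of $h$ gives
$$w_i(x)\le w_i(x_i)+p\cdot(x-x_i)\qquad(x\in\Sigma_i).\tag{11}$$
If $p=0$, each $x_i$ maximizes $w_i$. By Proposition 1(d) and (9),
$$g\ge0\quad\text{on }\{h=h_*\},\qquad h_*=\max h.\tag{12}$$

Suppose now that $p\ne0$. If $w_i(x_i)=0$, then (11) gives $w_i\le|p|r$ on $B_r(x_i)$. For small $r$ this contradicts (3) unless $\gamma_i(x_i)\ge0$. If $w_i(x_i)>0$, then (11) gives $\nabla w_i(x_i)=p$, so $w_i$ is $C^2$ near $x_i$.

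Thus $\psi$ is $C^2$ near $z$, and
$$\psi(z)^2D^2\psi(z)=\sum_{w_i(x_i)>0}t_i\,w_i(x_i)^2D^2w_i(x_i).$$
For a fixed gradient, $\mathcal Lw$ is linear in the pair $(w,w^2D^2w)$. Therefore (2) and (9) give
$$\mathcal L\psi(z)=\sum_{w_i(x_i)>0}t_i\gamma_i(x_i)\le g(z).\tag{13}$$

*Step 3: the envelope is a subsolution.* On $U=\{0<h<h_*\}$ we have $\nabla h\ne0$. Fix a ball contained in $U$. At each of its points, $D^2\psi(z)\le0$, because $\psi$ touches a concave function from below. Then (13) gives $D^2\psi(z)\ge-C\,\mathrm{Id}$, with $C>0$ uniform on the ball.

So $h+C|x|^2$ is touched from below at every point by a function with positive definite Hessian. On a segment, its difference with an affine function cannot have an interior maximum, and it is therefore convex. Being concave and locally semiconvex, $h$ belongs to $C^{1,1}_{\rm loc}(U)$. Wherever it is twice differentiable, $D^2h\ge D^2\psi$. Hence
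$$\mathcal Lh\le g\qquad\text{a.e. in }U.\tag{14}$$

*Step 4: a virial inequality.* Put $\kappa=n+\nu+1$ and
$$E=\nu^\beta h^{\nu+1}|\nabla h|^\beta,\qquad\zeta=h-x\cdot\nabla h,\qquad Z=E\,x+\beta\nu^\beta\zeta\,h^{\nu+1}|\nabla h|^{\beta-2}\nabla h.$$
Concavity gives $\zeta\ge h(0)\ge0$. The field $Z$ is locally Lipschitz in $U$. Using $\nabla\zeta=-D^2h\,x$, we find
$$\operatorname{div}Z=\kappa E-\nu h^{\nu-1}\zeta\,\mathcal Lh,\qquad Z\cdot\nabla h=E\,\big(h+(\beta-1)\zeta\big)\ge0.$$

Let $\chi_\delta$ be the piecewise linear cutoff that equals $1$ on $[2\delta,h_*-2\delta]$ and $0$ outside $[\delta,h_*-\delta]$. Integrate $\operatorname{div}(\chi_\delta(h)Z)$ and use (14). The layer $\{\delta<h<2\delta\}$ contributes with a favourable sign and can be dropped. This leaves
$$\kappa\int\chi_\delta(h)E\le\int\chi_\delta(h)\,\nu h^{\nu-1}\zeta\,g+\frac C\delta\int_{\{h_*-2\delta<h<h_*-\delta\}}|\nabla h|^\beta.\tag{15}$$

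The superlevel sets of $h$ are convex subsets of $K$, so their perimeters are at most that of $K$. By the coarea formula, the last term in (15) is at most a constant times $\sup_{\{h>h_*-2\delta\}}|\nabla h|^{\beta-1}$. This tends to $0$, because $h$ is $C^1$ near its maximum set.

The coarea formula also shows that $\hat f=h^\nu$ has an integrable gradient in the interior of $K$. Approximating it by $(\hat f-\varepsilon)_+$ gives $\hat f\in W^{1,1}(\mathbb R^n)$. In particular, $\nu h^{\nu-1}\zeta=\nu\hat f-x\cdot\nabla\hat f$ is integrable.

Let $\delta\to0$ in (15). We obtain $\int_UE<\infty$, and truncating $\hat f^{1/k}$ in the same way gives $\phi[\hat f]=\int_UE$. By (12), including the set $\{h=h_*\}$ can only increase the right-hand side. An integration by parts then gives
$$\kappa\,\phi[\hat f]\le\int g\,(\nu\hat f-x\cdot\nabla\hat f)=\kappa\int g\hat f-\int\omega\hat f,\qquad\omega=g-x\cdot\nabla g.$$
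Consequently,
$$\int\omega\hat f\le\kappa\,\Xi[g].\tag{16}$$

*Step 5: conclusion.* The competitors $s^\nu f(\cdot/s)$ show that
$$s\longmapsto s^{\kappa-1}\int g(sx)f(x)\,dx-s^\kappa\phi[f]$$
is maximal at $s=1$. We may differentiate there, since $g$ is locally Lipschitz and $f$ has compact support. The result is
$$\int\omega f=\kappa\,\Xi[g].\tag{17}$$
By concavity, $\omega\ge g(0)>0$ almost everywhere. Since $\hat f\ge f$, relations (16) and (17) force $\hat f=f$. This proves (8), and also $S=K$. The last assertion follows from Proposition 2 on taking $g_0=g_1=g=\mu-V$. ∎

### 2.3. The best exponent is $q-1$ on the line and $\sigma$ in higher dimensions

The $q$-Gaussians suggest the larger exponent $q-1$. This is correct only in dimension one.

**Proposition 4.** [Optimal exponent]

*(a) Let $n=1$ and let $f$ be the equilibrium of a convex potential. Then $f^{q-1}$ is concave on the support, and no higher power is.*

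*(b) Let $n\ge2$ and $V(x)=|x_1|+L|x_2|+\sum_{i\ge3}|x_i|$. If $L$ is large enough, depending on $n,\beta,q$, then no power $f^s$ of the equilibrium with $s>\sigma$ is concave on the support.*

Kennington [7] obtains sharpness from a prescribed conical domain. Here the support is free, and we must show that it develops a corner by itself.

*Proof.* (a) Let $g=\mu-V$ and $w=f^{q-1}/(q-1)$, so that $\phi[f]=\int f|w'|^\beta$. Put
$$H=f\,\big((\beta-1)|w'|^\beta+g\big)$$
on $\{f>0\}$, and $H=0$ elsewhere. For a test function $\xi$, define competitors by $f_\varepsilon(x+\varepsilon\xi(x))=f(x)$. Differentiating at $\varepsilon=0$ gives $H'=g'f$ in distributions. Hence
$$H(x)=\int_{-\infty}^xg'f=-\int_x^\infty g'f.$$
Since $g'$ is nonincreasing, one of these two expressions shows that $H(x)\ge0$. Since $f$ is unimodal by Proposition 3, one of them also gives $H(x)\le Cf(x)$.

In the interior of the support,
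$$(\beta-1)|w'|^\beta=\frac Hf-g,\qquad\Big(\frac Hf-g\Big)'=-\frac{Hf'}{f^2}.$$
So $|w'|$ is nonincreasing to the left of a mode and nondecreasing to its right. Thus $w$ is concave. Also $w'$ is bounded, so $f^{q-1}$ is at most a constant times the distance to the endpoints. A concave power $f^s$ is at least a positive constant times that distance, which requires $s\le q-1$.

(b) By (6), the equilibrium is a rescaling of the ground state of $1-V$. After a translation, we may work with $g(x)=1-V(x-e_1)$. Then
$$g(x)\le x_1-L|x_2|.$$
Also $0\in S$, because $g(\tau e_1)>0$ for $0<\tau\le1$. We will show that $v\le(x_1)_+$.

For $d>0$ and $0<\varepsilon\le1/2$, write $y=x_1+d$ and consider
$$W_d=\{|x_2|<\varepsilon y\},\qquad\psi=y-\frac{x_2^2}{\varepsilon y}.$$
On $W_d$, the function $\psi$ is concave and satisfies
$$y/2\le\psi\le y,\qquad1\le|\nabla\psi|\le3,\qquad\partial_{22}\psi=-2/(\varepsilon y).$$
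Hence $\mathcal L\psi\ge(c_1/\varepsilon-c_2)\,y$, with $c_1,c_2>0$ depending only on $\beta$ and $q$. Fix $0<a<\min(1,c_0/8)$, and then fix $\varepsilon$ so small that $\mathcal L\psi\ge a^{-\beta-1}y$.

Suppose that $S\subset W_d$, as is the case for large $d$. Let $\Lambda=\max_Sv/\psi$. At a maximum point, we have $v>0$, $\nabla v=\Lambda\nabla\psi\neq0$ and $D^2v\le\Lambda D^2\psi$. At that point,
$$y\ge g=\mathcal Lv\ge\Lambda^{\beta+1}\mathcal L\psi.$$
So $\Lambda\le a$, and
$$v\le a\,(x_1+d)_+\qquad\text{on }\mathbb R^n.\tag{18}$$

Now let $x\in S$. If $x_1\le-d/4$, then $g\le-d/8$ and $v\le ad$ on $B_{d/8}(x)$. By (3) this gives $a\ge c_0/8$, which is false.

If $|x_2|\ge\varepsilon y/3$, then $g\le-(L\varepsilon/6-2)y$ and $v\le2y$ on $B_{\varepsilon y/6}(x)$. For $L>12/\varepsilon$, (3) gives
$$2\ge c_0\big[(L\varepsilon/6-2)(\varepsilon/6)^\beta\big]^{1/(\beta+1)}.$$
This is false once $L$ is large, independently of $d$.

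Thus $x_1>-d/4$ and $|x_2|<\varepsilon(x_1+d)/3\le\varepsilon(x_1+d/2)$. In other words, $S\subset W_{d/2}$. By iteration, (18) holds for arbitrarily small $d$, and $v\le(x_1)_+$.

Finally, take $z$ with $f(z)>0$. If $f^s$ is concave on $S$, then for $0<\tau<1$,
$$\tau f(z)^s\le f(\tau z)^s\le(\tau z_1)^{s/\sigma}.$$
Letting $\tau\to0$ gives $s\le\sigma$. ∎

## 3. Thermodynamic consequences

Let $A=(A_1,\dots,A_M)$ be a family of potentials. The thermodynamic information is
$$\phi(m)=\inf\Big\{\phi[f]:f\in\mathcal P,\ \int A_if\le m_i,\ i=1,\dots,M\Big\}.\tag{19}$$
Let $\mathcal M$ be the open convex set of those $m$ for which some density satisfies all the constraints strictly. By approximation, this density can be taken to be a finite sum of narrow disjoint bumps, with finite information. For $\theta\in[0,\infty)^M\setminus\{0\}$, we write $F(\theta)=F[\theta\cdot A]$.

### 3.1. Legendre structure

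**Proposition 5.** [Legendre structure] *Suppose that the potentials $A_i$ are all convex, or are all single wells with a common centre. Let $f_\theta$ be the equilibrium of $\theta\cdot A$. Then $F$ is $C^1$, with $\nabla F(\theta)=\int Af_\theta$, and*
$$\phi(m)=\max_{\theta\ge0,\ \theta\neq0}\{F(\theta)-\theta\cdot m\}\qquad(m\in\mathcal M).\tag{20}$$
*In particular, $\phi(m)$ is convex on $\mathcal M$. For any maximizing $\theta$, the density $f_\theta$ is the unique solution of (19), and $\int A_if_\theta=m_i$ whenever $\theta_i>0$.*

For a single observable the constraint is saturated, so the result also holds with an equality constraint.

*Proof.* Adding constants, we may assume $A_i\ge0$. Proposition 2 applies to $\theta\cdot A$, and $f_\theta$ is the ground state of $\mu-\theta\cdot A$ for some $\mu$. Optimality among the multiples of $f_\theta$ gives
$$\mu=\int\theta\cdot A\,f_\theta+b\,\phi[f_\theta]\le bF(\theta).$$
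A fixed compactly supported competitor shows that $F$ is locally bounded above. So for $\theta'$ near $\theta$, the corresponding weights lie strictly below one weight $C-\frac12\theta\cdot A$. By (5), the supports of the $f_{\theta'}$ lie in one compact set.

Proposition 1(a) and uniqueness now show that $f_\theta$ is continuous in $L^1$ as a function of $\theta$. Hence $\bar A(\theta)=\int Af_\theta$ is continuous. The inequalities
$$(\theta'-\theta)\cdot\bar A(\theta')\le F(\theta')-F(\theta)\le(\theta'-\theta)\cdot\bar A(\theta)$$
give $\nabla F=\bar A$, with one-sided derivatives on the boundary.

Let $D(\theta)=F(\theta)-\theta\cdot m$. Strict feasibility gives $D(\theta)\to-\infty$ as $|\theta|\to\infty$. Since compactly supported densities can have arbitrarily small information, $\limsup_{\theta\to0}D(\theta)\le0$.

On the other hand, $D(\varepsilon e_1)>0$ for some $\varepsilon>0$. Otherwise $\phi[f_{\varepsilon e_1}]\le\varepsilon m_1$ and $\int A_1f_{\varepsilon e_1}\le m_1$ for all $\varepsilon$. Compactness would then produce a probability density with zero information, which is impossible.

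So $D$ attains its maximum at some $\theta\ne0$. At any such point, $\bar A(\theta)\le m$ and $\theta\cdot(\bar A(\theta)-m)=0$. Every feasible $f$ then satisfies
$$\phi[f]\ge\phi[f]+\theta\cdot\Big(\int Af-m\Big)\ge D(\theta)=\phi[f_\theta].$$
Equality forces $f=f_\theta$. ∎

### 3.2. Mixing

For $q>2-1/\beta$, mixing can increase the information by an arbitrarily large factor, as Proposition 8 will show. The mixing inequality is restored if the mixture is replaced by a suitable distribution with the same mean and no greater dispersion.

**Proposition 6.** [Mixing in the convex order] *Let $f_0,f_1\in\mathcal P$ have finite information and finite first moments. Let $0<t<1$ and $\bar f=(1-t)f_0+tf_1$. There is $f_*\in\mathcal P$ such that*
$$\phi[f_*]\le(1-t)\phi[f_0]+t\phi[f_1],$$
*and $\int Af_*\le\int A\bar f$ for every convex $A:\mathbb R^n\to\mathbb R$.*

*Proof.* Put $c=(1-t)\phi[f_0]+t\phi[f_1]$. For $\varepsilon>0$ and a convex potential $A$ with $\int A\bar f<\infty$, the set
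$$\Big\{f\in\mathcal P:\phi[f]\le c,\ \int Af\le\int A\bar f+\varepsilon\Big\}$$
is compact by Proposition 1(a).

Consider finitely many of these sets, and let $\varepsilon$ be the smallest of their tolerances. For $j=0,1$, the vector $m^j=(\int A_if_j+\varepsilon)_i$ lies in $\mathcal M$, and $\phi(m^j)\le\phi[f_j]$. By convexity, $\phi((1-t)m^0+tm^1)\le c$. This infimum is attained by Proposition 1(a), so the chosen sets intersect.

Hence all the sets have a common element $f_*$. For a general convex $A$ with $\int A\bar f<\infty$, apply the result to $\max(A,-R)+\varepsilon|x|$. Then let $\varepsilon\to0$ and $R\to\infty$. ∎

### 3.3. Convexity of the free energy

The next result is the counterpart for $q>1$ of the Brascamp–Lieb inequality for ground state energies [6].

**Proposition 7.** [Prékopa inequality] *Let $0<t<1$, and let $V_0,V_1,V$ be convex potentials with*
$$V((1-t)x+ty)\le(1-t)V_0(x)+tV_1(y)\qquad\text{for all }x,y.$$
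*Then $F[V]\le(1-t)F[V_0]+tF[V_1]$.*

Thus, if a potential is jointly convex in the position and an external parameter, its free energy is convex in that parameter.

*Proof.* Fix $0<a\le1$, and put $\mu_j=\mu_{V_j}(a)$ and $\mu=(1-t)\mu_0+t\mu_1$. The weights $\mu_j-V_j$ and $\mu-V$ satisfy (7). By (8), their ground states satisfy
$$f((1-t)x+ty)\ge f_0(x)^{1-t}f_1(y)^t\qquad\text{for all }x,y.$$
The Prékopa–Leindler inequality (see [6]) gives $\int f\ge(\int f_0)^{1-t}(\int f_1)^t=a$. Hence
$$\mu_V(a)\le(1-t)\mu_{V_0}(a)+t\mu_{V_1}(a).$$
Integrating in $a$ and using (4) completes the proof. ∎

### 3.4. Limits of the Legendre structure

**Proposition 8.** [Counterexamples]

*(a) Let $q>2-1/\beta$. The ratio $\phi[(f_0+f_1)/2]\big/(\phi[f_0]+\phi[f_1])$ is unbounded over smooth compactly supported densities. There is also a finite family of potentials for which $\phi(m)$ is not convex on $\mathcal M$.*

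*(b) Let $n>\beta$. Let $J=\phi_{\beta,q}$ with $1-1/n<q<1$, or $J=I_{\beta,q}$ with $q>1$. There is a radial single well $A$ for which $J(m)$, defined as in (19), is not convex. The same holds with an equality constraint.*

*Proof.* (a) Here $b>\beta$. Take smooth compactly supported densities $f,f_1$ that equal positive constants $a,a'$ on a ball centred at $0$. Let $\xi\not\equiv0$ be smooth, even and supported in that ball. For large $j$,
$$f_0=f+j^{-1/2}\xi\sin(jx_1)$$
is a density, and $E_j=\int|\nabla(f_0-f)|^\beta\to\infty$. Moreover,
$$\phi[f_0]\sim a^{b-\beta}E_j,\qquad\phi[(f_0+f_1)/2]\sim2^{-b}(a+a')^{b-\beta}E_j.$$
The ratio tends to $2^{-b}(1+a'/a)^{b-\beta}$, which can be made arbitrarily large.

Fix such a pair with ratio greater than $1/2$. Suppose that $\phi(m)$ were convex for every finite family. The proof of Proposition 6, with $t=1/2$, would give $f_*$ with $\phi[f_*]<\phi[\bar f]$ and $\int Af_*\le\int A\bar f$ for every potential $A$. Taking $A=\pm\xi+\varepsilon|x|$, with arbitrary test functions $\xi$ and $\varepsilon\to0$, gives $f_*=\bar f$. This is a contradiction.

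(b) Sobolev's inequality for $u=f^{1/k}$ reads $\|f\|_{bn/(n-\beta)}\le C\phi[f]^{1/b}$. The exponent of the norm exceeds $1$ when $q>1-1/n$. Therefore $\phi[f]\ge c\,(\int_{B_1(0)}f)^b$.

For $q>1$ and $f\in\mathcal P$, Hölder's inequality and (22) below give
$$M_q[f]^\beta\le\int f^b\le C\phi[f]^{1-1/\lambda}.$$
Hence $I_{\beta,q}[f]\ge c\,\phi[f]^{1/\lambda}$. In both cases of the statement we obtain
$$J[f]\ge c\,\Big(\int_{B_1(0)}f\Big)^{\gamma},\qquad0<\gamma<1,\tag{21}$$
with $\gamma=b$ and $\gamma=b/\lambda$ respectively.

Fix a density $f_0$ supported in $B_{1/4}(0)$ with $J[f_0]<\infty$. Given a small $t>0$, choose a dilate $f_1$ of $f_0$ with $J[f_1]\le t$. Let
$$A(x)=\min(|x|,1)+\varepsilon|x|,$$
with $0<\varepsilon\le1$ so small that $m_1=\int Af_1\le1+t/4$. We also have $m_0=\int Af_0\le1/2$, so $m=tm_0+(1-t)m_1\le1-t/4$.

Every density with $\int Af\le m$ has mass at least $t/4$ in $B_1(0)$. Convexity of $J(m)$ and (21) would thus give $c\,(t/4)^\gamma\le t\,(J[f_0]+1)$. This is false for small $t$. ∎

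## 4. Conclusion

For every $q>1$, minimizing $\phi_{\beta,q}$ in a convex potential selects a unique, compactly supported and power concave distribution. Its concavity exponent agrees with that of the maximum entropy distributions on the line. In higher dimensions, the best general exponent is smaller by the factor $\beta/(\beta+1)$. For convex confining observables, the Legendre structure holds even where the information itself is not convex.

Two cases are not settled here: convex observables with $q<1$, where (1) is superlinear, and convex observables for $I_{\beta,q}$. Proposition 8(b) shows that, in dimension $n>\beta$, a positive result in either case would need more than the single-well property.

## 5. Appendix – Existence and regularity of ground states

*Proof of Proposition 1.* (a) The Gagliardo–Nirenberg inequality $\|u\|_\beta\le C\|\nabla u\|_\beta^\tau\|u\|_k^{1-\tau}$ holds with $\tau=1-1/\lambda\in(0,1)$. The case $k<1$ follows from the case $k=1$ by Hölder's inequality, applied first to truncations of $u$. In terms of $f$, it reads
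$$\|f\|_b\le C\,\phi[f]^{\tau/b}\|f\|_1^{1-\tau}.\tag{22}$$
Bounds on $\phi[f]$ and $\int f$ therefore bound $u$ in $W^{1,\beta}(\mathbb R^n)$. Rellich's theorem gives compactness of $f$ in $L^1_{\rm loc}$, and a bound on $\int Vf$ gives tightness. Lower semicontinuity follows from weak convergence of the gradients and Fatou's lemma.

(b) The function $(g+1)_+$ is bounded and compactly supported. By (22) and Young's inequality,
$$\int gf-\phi[f]\le\int(g+1)_+f-\|f\|_1-\phi[f]\le-\tfrac12\|f\|_1+C\phi[f]^{1/b}-\phi[f].$$
Since $b>1$, the bounds follow. Part (a) then gives a maximizer.

(c)–(e) The function $u$ is a local minimizer of $\int k^\beta|\nabla u|^\beta-g|u|^k$. The lower order term is locally bounded by $C(1+|u|^\beta)$, and local minimizers of such integrals are locally Hölder continuous [17].

The function $f$ is bounded by its maximum on the compact set $\{g\ge0\}$, since otherwise truncation at that level would improve it. (If this set is empty, then $f=0$.) If a ball in $\{g>0\}$ were disjoint from $S$, adding a bump of height $\varepsilon$ there would gain an amount of order $\varepsilon$ at a cost of order $\varepsilon^b$. So $\{g>0\}\subset S$.

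In $\{u>0\}$, equation (1) holds weakly, with $g$ in place of $\mu-V$. Bounded weak solutions of the $\beta$-Laplace equation with bounded right-hand side have locally Hölder continuous gradients [18]. Near a point where $\nabla u\ne0$, the equation is uniformly elliptic with Hölder continuous data, so $u$ is $C^2$ by Schauder theory. The same holds for $v$. By (2), the distribution $\Delta_\beta v$ is a continuous function on all of $\{v>0\}$.

We next prove a touching property. Let $\psi=c\,|\cdot-x|^\alpha$, for which $\Delta_\beta\psi=n(\alpha c)^{\beta-1}$ weakly. Suppose that the set $T$ on which $v-\psi$ attains its maximum $d$ over $B_r(x)$ lies in the interior of the ball and in $\{v>0\}$. Then
$$\Delta_\beta v\le n(\alpha c)^{\beta-1}\qquad\text{at some point of }T.\tag{23}$$
Otherwise, for small $\varepsilon$, we would have $\Delta_\beta v>\Delta_\beta\psi$ on the support of $\xi=(v-\psi-d+\varepsilon)_+$ in the ball. This is impossible, because
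$$\int(\Delta_\beta v-\Delta_\beta\psi)\,\xi=-\int_{\{\xi>0\}}\big(|\nabla v|^{\beta-2}\nabla v-|\nabla\psi|^{\beta-2}\nabla\psi\big)\cdot(\nabla v-\nabla\psi)\le0.$$

If $x$ is a maximum point of $v$, then $T=\{x\}$ for every $c>0$. Letting $c\to0$ in (23) gives $\Delta_\beta v(x)\le0$. Since $\nabla v(x)=0$, equation (2) gives $g(x)\ge0$. This is (d).

For (e), continuity allows us to assume $v(x)>0$. Put $v_*=\max_{B_r(x)}v$ and $c=v_*r^{-\alpha}$. Then $v-\psi$ is positive at $x$ and nonpositive on the boundary, so (23) applies. On $T$ we have $|\nabla v|=|\nabla\psi|\le\alpha v_*/r$. At the point given by (23), equation (2) yields
$$\eta\le\nu^{\beta-1}\big[\beta n\alpha^{\beta-1}+(\beta-1)(\nu+1)\alpha^\beta\big]\,v_*^{\beta+1}r^{-\beta},$$
which is (3).

Finally, $v$ is bounded and $g\to-\infty$ at infinity. So (3) with $r=1$ shows that $S$ is bounded, which completes (c). ∎

## References

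[1] J.-F. Bercher, Some properties of generalized Fisher information in the context of nonextensive thermostatistics, *Physica A* 392 (2013) 3140–3154.

[2] J.-F. Bercher, On generalized Cramér–Rao inequalities, generalized Fisher informations and characterizations of generalized $q$-Gaussian distributions, *J. Phys. A* 45 (2012) 255303.

[3] E. Lutwak, D. Yang, G. Zhang, Cramér–Rao and moment-entropy inequalities for Rényi entropy and generalized Fisher information, *IEEE Trans. Inform. Theory* 51 (2005) 473–478.

[4] E. Lutwak, S. Lv, D. Yang, G. Zhang, Extensions of Fisher information and Stam's inequality, *IEEE Trans. Inform. Theory* 58 (2012) 1319–1327.

[5] B. R. Frieden, A. Plastino, A. R. Plastino, B. H. Soffer, Fisher-based thermodynamics: its Legendre transform and concavity properties, *Phys. Rev. E* 60 (1999) 48–53.

[6] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* 22 (1976) 366–389.

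[7] A. U. Kennington, Power concavity and boundary value problems, *Indiana Univ. Math. J.* 34 (1985) 687–704.

[8] M. Gallo, M. Squassina, Concavity and perturbed concavity for $p$-Laplace equations, arXiv:2405.05404.

[9] U. Kaufmann, H. Ramos Quoirin, K. Umezu, Uniqueness and sign properties of minimizers in a quasilinear indefinite problem, arXiv:2001.11318.

[10] M. Clapp, A. Saldaña, D. Schiera, Sublinear elliptic equations with a sharp change of sign in the nonlinearity, arXiv:2603.11766.

[11] H. W. Alt, D. Phillips, A free boundary problem for semilinear elliptic equations, *J. Reine Angew. Math.* 368 (1986) 63–107.

[12] L. El Hajj, H. Shahgholian, Remarks on the convexity of free boundaries (scalar and system cases), *Algebra i Analiz* 32 (4) (2020) 146–165.

[13] I. Bagagiolo, G. De Philippis, M. Goldman, Uniqueness and convexity of liquid drops in the large mass regime, arXiv:2612.16779.

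[14] O. Alvarez, J.-M. Lasry, P.-L. Lions, Convex viscosity solutions and state constraints, *J. Math. Pures Appl.* 76 (1997) 265–288.

[15] A. Colesanti, Brunn–Minkowski inequalities for variational functionals and related problems, *Adv. Math.* 194 (2005) 105–140.

[16] P. Salani, Combination and mean width rearrangements of solutions to elliptic equations in convex sets, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 32 (2015) 763–783.

[17] M. Giaquinta, E. Giusti, On the regularity of the minima of variational integrals, *Acta Math.* 148 (1982) 31–46.

[18] P. Tolksdorf, Regularity for a more general class of quasilinear elliptic equations, *J. Differential Equations* 51 (1984) 126–150.
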